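# Optimally Stable Attribution for Deep Networks with Noisy Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Implementation Invariance asks that networks computing the same function receive the same attributions. Two trained networks, however, are at best close on the data. We ask by what factor an attribution method must magnify their $L^p$ distance in the credit it gives to fixed groups of features. We consider all methods that satisfy Completeness and Marginality, which include all those that satisfy Completeness, Linearity and Sensitivity(b).

If the input has a density given the baseline, the factor is at least a number $s_p(n)$ that depends only on $p$ and the number $n$ of features. If the input carries independent Gaussian noise and the baseline redraws that noise, this bound is attained, whatever the distribution of the clean data. We determine $s_p(n)$ up to an absolute factor for all $p$ and $n$. For $1<p<\infty$ it increases with $n$ to Burkholder's constant $\max(p,\frac{p}{p-1})-1$.

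On such noisy data, integrating gradients along a circular arc stays within this limiting constant in every dimension, even if the gradients of the two networks are far apart. The straight line has an infinite constant with a fixed baseline, and an exponentially large one when input and baseline are independent standard Gaussians.

## 1. Motivation and Summary of Results

We ask how far apart the attributions of two networks can be when their predictions nearly agree on the data.

**Definition 1.** Let $X\in\mathbb R^n$ be a random input and $X'$ a random baseline, with $n\ge2$. A *network* is a bounded Lipschitz function $F:\mathbb R^n\to V$. Here $V$ is a finite-dimensional real normed space, and $V=\mathbb R$ unless stated otherwise. An *attribution method* assigns to each network integrable functions $A_1F,\dots,A_nF$ of the input, with values in $V$.

For $1\le p\le\infty$, write $\|H\|_p$ for the $L^p$ norm of $H(X)$. The *stability constant* $K_p(A)$ is the least $K$ such that
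$$\Big\|\sum_{i=1}^n\varepsilon_i\,(A_iF-A_iG)\Big\|_p\le K\,\|F-G\|_p\tag{1}$$
for all networks $F,G$ and all signs $\varepsilon\in\{-1,1\}^n$.

The signs compare a group of features with its complement. By convexity, (1) extends to all weights in $[-1,1]$, so it controls the credit given to any fixed pixel or region. For $p=2$, averaging over the signs controls the whole attribution map:
$$\sum_i\|A_iF-A_iG\|_2^2\le K_2(A)^2\,\|F-G\|_2^2 .$$

Sundararajan, Taly and Yan (2017) introduced Implementation Invariance because an explanation should not depend on which of two equivalent solutions training happens to find. Their axiom concerns networks that agree everywhere. Retraining, distillation and compression produce networks that agree only approximately, and only on the data. Such networks can be given very different explanations (Heo et al., 2019; Anders et al., 2020). We want to know how much of this is unavoidable.

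We use two conditions on the data. The second implies the first.

- **(D)** Given $X'$, the input $X$ almost surely has a density.
- **(N)** $X=U+\sigma Z$ and $X'=U+\sigma Z'$. Here $\sigma>0$, the clean input $U$ has an arbitrary distribution, $Z$ and $Z'$ are standard Gaussian vectors, and $U,Z,Z'$ are independent.

Put $p^*=\max(p,\frac p{p-1})$. Our results are as follows.

1. Under (D), every method satisfying Completeness and Marginality has $K_p\ge s_p(n)$, where $s_p(n)$ does not depend on the data. Under (N), the optimum is exactly $s_p(n)$ (Theorem 2).
2. For $1<p<\infty$, the numbers $s_p(n)$ increase to $p^*-1$. For all $p$ and $n$, they are of order $\min\{r,\sqrt{r\log(en/r)}\}$, where $r=\min(p^*,n)$ (Theorem 3).
3. Under (N) and for $1<p<\infty$, a path method that we call *arc integrated gradients* has $K_p\le p^*-1$ (Theorem 1). One gradient call gives an unbiased estimate of all its $n$ attributions.
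4. For independent standard Gaussian inputs and baselines and $p<\infty$, every other path in a natural family has a constant exponential in $n$. The family includes the straight line (Theorem 4).

**Remark 1.** Condition (D) holds whenever $X$ has a density and the baseline is fixed, or is drawn independently of $X$. So the lower bound covers the black image. Some condition is needed, since for $X'=X$ the zero attribution is complete.

## 2. Three Axioms

### 2.1 Axiom: Completeness

The attributions account for the gap between the prediction and the expected prediction at the baseline:
$$\sum_iA_iF(X)=F(X)-\mathbb E[F(X')\mid X].$$

### 2.2 Axiom: Marginality

If $F-G$ does not depend on feature $i$, then $A_iF=A_iG$.

This is the analogue of Young's (1985) marginality axiom for games. Sensitivity(b) of Sundararajan et al. gives zero credit to a feature that the network ignores, and together with Linearity it implies Marginality. Our lower bound therefore covers every method satisfying their axioms, and some nonlinear methods as well.

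### 2.3 Axiom: Approximate Implementation Invariance

The constant $K_p(A)$ should be finite, and should stay bounded as $n$ grows.

Integrated gradients with a fixed baseline $x'$ is
$$\mathrm{IG}_iF(x)=(x_i-x_i')\int_0^1\partial_iF\big(x'+t(x-x')\big)\,dt .$$

**Proposition 1.** *If $X$ has a density and the baseline is fixed, then $K_p(\mathrm{IG})=\infty$ for every $p$, even on smooth networks.*

The counterexample is in Appendix D. It exploits the fact that close functions need not have close gradients. One might expect this to defeat every gradient method, but the next section gives one that it does not defeat.

## 3. Our Method: Arc Integrated Gradients

Assume (N). Given the input $x$, draw $U$ from its conditional law and set $X'=U+\sigma Z'$. Join the baseline to the input by
$$\gamma(\theta)=U+(x-U)\sin\theta+(X'-U)\cos\theta,\qquad 0\le\theta\le\pi/2 .$$
The two coefficients trace a quarter circle. Define
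$$\mathrm{Arc}_iF(x)=\mathbb E\Big[\int_0^{\pi/2}\partial_iF(\gamma(\theta))\,\gamma_i'(\theta)\,d\theta\ \Big|\ X=x\Big].\tag{2}$$
For $\theta<\pi/2$, the point $\gamma(\theta)$ has a density given $x$ and $U$. The gradient therefore exists almost surely, and ReLU kinks need no special treatment.

**Proposition 2.** *Under (N), $\mathrm{Arc}$ satisfies Completeness, Linearity and Sensitivity(b).*

**Martingale constants.** For $1<p<\infty$, let $\beta_p(V)$ be the least constant such that
$$\Big\|\sum_{k=1}^m\varepsilon_k(M_k-M_{k-1})\Big\|_{L^p}\le\beta_p(V)\,\|M_m\|_{L^p}\tag{3}$$
for all $V$-valued martingales $M_0,\dots,M_m$ and all signs. This is the UMD constant of $V$. The usual definition takes $M_0=0$. To reduce to that case, multiply the martingale by an independent random sign, put $0$ in front, and average over the two choices of $\varepsilon$ for the new first step.

We use three known facts, for which see Hytönen et al. (2016, Chapter 4).

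- **(F1)** $\beta_p(\mathbb R)=p^*-1$ (Burkholder, 1984).
- **(F2)** The constant is unchanged if (3) is required only for $M_k=\mathbb E[f\mid y_1,\dots,y_k]$, where $f$ is a mean-zero function of independent uniform signs $y_1,\dots,y_m$ (Maurey, 1975).
- **(F3)** For $\mathbb R^d$ with the maximum norm and $d\ge 2$, $\beta_2=\Theta(\log d)$.

**Theorem 1.** *Under (N), for every $n$, every $V$ and $1<p<\infty$, we have $K_p(\mathrm{Arc})\le\beta_p(V)$. For scalar outputs, $K_p(\mathrm{Arc})\le p^*-1$.*

Both statements are proved in Appendix A. The bound does not involve the noise level, the law of $U$, or the Lipschitz constants of the networks.

## 4. Optimality and Uniqueness of the Arc

We first compare the arc with all methods that satisfy Completeness and Marginality, and then with other paths.

### 4.1 A Lower Bound That Does Not Depend on the Data

On a product probability space, let $E_i$ average out coordinate $i$, and put $D_i=I-E_i$. Every function splits as $f=\sum_{T\subseteq[n]}f_T$, where $f_T=\prod_{i\in T}D_i\prod_{i\notin T}E_i\,f$. Define
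$$\mathrm{Sh}_if=\sum_{T\ni i}\frac{f_T}{|T|},\qquad \mathrm{Sh}_\varepsilon=\sum_i\varepsilon_i\,\mathrm{Sh}_i .$$
This is the Shapley value of the game $S\mapsto\mathbb E[f\mid x_S]$, that is, SHAP for independent features (Lundberg and Lee, 2017).

Let $s_p(n,V)$ be the largest operator norm of any $\mathrm{Sh}_\varepsilon$ on $L^p([0,1]^n;V)$, and write $s_p(n)=s_p(n,\mathbb R)$.

**Theorem 2.** *Let $1\le p\le\infty$, and let $V$ be arbitrary.*

*(a) Under (D), every method satisfying Completeness and Marginality has $K_p(A)\ge s_p(n,V)$. This holds even if the method is defined only on bounded ReLU networks.*

*(b) Under (N), some linear method satisfying both axioms has $K_p(A)=s_p(n,V)$.*

The proof is in Appendix B. However strongly the features depend on each other, their low-order digits are nearly independent. We restrict the method to networks that read these digits. Differentiating the restricted method and averaging it over symmetries produces $\mathrm{Sh}$ in the limit, and neither operation increases the constant.

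### 4.2 The Value of the Optimum

**Theorem 3.**

*(a) For $1<p<\infty$ and every $V$, the sequence $s_p(n,V)$ is nondecreasing in $n$ and converges to $\beta_p(V)$. In particular, $s_p(n)\to p^*-1$.*

*(b) There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $1\le p\le\infty$, with $r=\min(p^*,n)$,*
$$c\,\min\Big\{r,\sqrt{r\log\tfrac{en}{r}}\Big\}\le s_p(n)\le C\,\min\Big\{r,\sqrt{r\log\tfrac{en}{r}}\Big\}.$$

The proof is in Appendix C.

**Remark 2.** Under (N) and for $1<p<\infty$, the arc is thus optimal up to a factor that tends to $1$ as $n\to\infty$. For scalar outputs it is optimal up to an absolute factor once $n\ge e^{p^*}$. At $p=1$ and $p=\infty$, every method covered by Theorem 2(a) has a constant of order at least $\sqrt n$.

### 4.3 The Arc Is the Only Stable Path in Its Family

Consider the paths $\gamma(t)=a(t)x+b(t)X'$, where $a,b\in C^1[0,1]$ do not depend on $n$. We require that $(a,b)$ run from $(0,1)$ to $(1,0)$, that $a$ be strictly increasing, and that $b\ge0$. Each path defines a method as in (2). The choice $(a,b)=(t,1-t)$ is integrated gradients with a random baseline, known as expected gradients (Erion et al., 2021).

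**Theorem 4.** *Let $X$ and $X'$ be independent standard Gaussian vectors, and let $1\le p<\infty$. If $a^2+b^2\equiv1$, the method is $\mathrm{Arc}$. Otherwise there is $c>0$, depending on the path and on $p$, such that $K_p\ge e^{cn}$ for all large $n$.*

The proof is in Appendix D.

**Remark 3.** Sundararajan et al. suspected that evaluating a network at inputs unlike its training data could create artifacts, and raised this concern about Shapley values. Theorem 4 proves that the mechanism is real, and that on Gaussian data it affects the straight line. The midpoint of the line has only half the variance of the data.

## 5. Applying Arc Integrated Gradients

**Selecting a baseline.** The baseline in (N) shares its clean part $U$ with the input. If $U$ is constant, it is an independent sample of the data. If $\sigma$ is small, it is a nearby input and the explanation is local.

A more distant baseline is reached by chaining arcs, with the baseline of each arc serving as the input of the next. Let $QF(x)=\mathbb E[F(X')\mid X=x]$. The infinite chain gives the method $A_i=\sum_{k\ge0}Q^k\,\mathrm{Arc}_i$.

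**Proposition 3.** *Assume (N) and $1<p<\infty$. Suppose that $\operatorname{Var}h(U)\le C_U\,\mathbb E|\nabla h(U)|^2$ for all smooth bounded Lipschitz $h$. Then the chained method is linear, satisfies Sensitivity(b), and has attributions that sum to $F(x)-\mathbb EF(X)$. Its constant is at most $p^*(p^*-1)(1+C_U/\sigma^2)$.*

The proof is in Appendix E.

**Computing the attributions.** We need a sampler for $U$ given $x$. Draw $U$, $Z'$ and a uniform angle $\theta$, and return the vector with entries $\frac\pi2\,\partial_iF(\gamma(\theta))\,\gamma_i'(\theta)$. This is an unbiased estimate of (2).

For a random input, rotation invariance of $(Z,Z')$ shows that $\gamma(\theta)$ has exactly the law of $X$, and that $\gamma'(\theta)$ is an independent $N(0,\sigma^2I)$ vector. So the average of $m$ gradient calls has mean squared error at most
$$\frac{\pi^2\sigma^2}{4m}\,\mathbb E|\nabla F(X)|^2,$$
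summed over all features and averaged over the input. Large gradients increase the sampling cost, but they do not enter the bound of Theorem 1.

## 6. Applications

### 6.1 Networks That Rarely Disagree

**Corollary 1.** *Let $0<\delta\le e^{-2}$. Consider pairs of $[0,1]$-valued networks with $\Pr[F(X)\ne G(X)]\le\delta$.*

*(a) Under (N), every such pair and all signs satisfy*
$$\Big\|\sum_i\varepsilon_i(\mathrm{Arc}_iF-\mathrm{Arc}_iG)\Big\|_1\le e\,\delta\log(1/\delta).$$

*(b) Assume (D) and $n\ge\delta^{-3}$. For every linear method satisfying Completeness and Sensitivity(b), some such pair and some signs make the corresponding quantity at least $c\,\delta\log(1/\delta)$, with $c>0$ absolute.*

The proof is in Appendix E.

### 6.2 Networks with Many Classes

Suppose a network outputs $d\ge2$ class scores, and errors in both scores and attributions are measured by the worst class at each input. Take $p=2$ and assume (N). By Theorems 1–3 and (F3), the arc has constant $O(\log d)$. Once $n$ is large in terms of $d$, every method satisfying Completeness and Marginality has constant $\Omega(\log d)$.

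## 7. Other Related Work

**Stability of attributions.** The closest work is that of Miroshnikov et al. (2021), who treat Shapley attributions as operators on $L^2$ of the data. They show that conditional Shapley values form a contraction, and that marginal ones can be unbounded. Conditional Shapley values violate Sensitivity(b) when features are dependent (Sundararajan and Najmi, 2020). Lin, Covert and Lee (2023) bound the response of removal-based methods to changes in the model. These results concern particular families of methods, whereas Theorem 2 optimizes over all methods satisfying the two axioms.

Lundstrom and Razaviyayn (2023) characterize the straight line by axioms that do not refer to a data distribution. Zhang et al. (2026) select paths using generative flows.

**Singular integrals.** The operator $\mathrm{Sh}_\varepsilon$ is a second-order Riesz transform, and so is the signed sum of arc attributions for a single Gaussian. The Euclidean bound $p^*-1$ is due to Nazarov and Volberg (2003). Bañuelos and Méndez-Hernández (2003) proved it by conditioning a martingale transform, and Theorem 1 adapts their argument. Domelevo and Petermichl (2014) treat discrete groups.

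Geiss, Montgomery-Smith and Saksman (2010) identify the Euclidean norm with the UMD constant, using the frequency separation of Bourgain (1983). Theorem 3(a) is a discrete version of that argument. The rotation that defines the arc is classical; see Pisier (1988). Averaging an operator over a group is also classical; see Rudin (1962).

To our knowledge, the new contributions are the optimum over all methods in Theorem 2, the joint dependence on $p$ and $n$ in Theorem 3(b), and the identification of the arc as an asymptotically optimal gradient method.

## 8. Conclusion

For inputs with Gaussian noise and a baseline that redraws it, we found the best form of approximate Implementation Invariance that Completeness and Marginality allow. The optimum does not depend on the clean data. For $1<p<\infty$ it tends to Burkholder's constant, and a gradient method attains that limit.

The results are worst-case over networks and concern groups of features fixed in advance. We have not determined the optimum for dependent features with an independent baseline, for discrete features, or for nonlinear methods that satisfy Sensitivity(b) without Marginality.

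## A. Proofs of Proposition 2 and Theorem 1

Linearity and Sensitivity(b) are immediate from (2). Fix $U=u$ and put $f(z)=F(u+\sigma z)$. For $t\in[0,1]^n$, define
$$\Psi(t;z)=\mathbb E\,f\Big(\big(t_jz_j+\sqrt{1-t_j^2}\,Z_j'\big)_{j\le n}\Big).$$
As a function of $t$, this is smooth on $[0,1)^n$ and continuous on $[0,1]^n$. Set
$$a_i^u(z)=\int_0^1\frac{\partial\Psi}{\partial t_i}(s\mathbf 1;z)\,ds .$$
Since $f$ is Lipschitz, we may differentiate inside the expectation, and the integral converges absolutely. Substituting $s=\sin\theta$ gives
$$\mathrm{Arc}_iF(X)=\mathbb E[a_i^U(Z)\mid X].\tag{4}$$
Also $\sum_ia_i^u(z)=\Psi(\mathbf 1;z)-\Psi(0;z)=f(z)-\mathbb Ef(Z')$. Together with (4), this proves Completeness.

For Theorem 1, let $W_1,\dots,W_n$ be independent standard Brownian motions, and put
$$M(t)=\mathbb E\big[f(W(1))\ \big|\ W_j(s):\ s\le t_j,\ j\le n\big].$$
Thus $M(t)$ averages $f$ over independent Gaussian increments of variance $1-t_j$ added to $W_j(t_j)$. Given $W(1)=z$, the variables $W_j(t_j)$ are independent Gaussians with mean $t_jz_j$ and variance $t_j(1-t_j)$. The two variances add up to $1-t_j^2$, so
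$$\mathbb E[M(t)\mid W(1)=z]=\Psi(t;z).$$

Fix $\tau<1$. Go from $0$ to $\tau\mathbf 1$ through points $t^0,t^1,\dots$, raising the coordinates cyclically in steps of $\tau/N$. Let $i(k)$ be the coordinate raised at step $k$. The sequence $M(t^k)$ is a martingale whose terms have $L^p$ norm at most $\|f(Z)\|_{L^p}$. Apply (3) with signs $\varepsilon_{i(k)}$, and condition on $W(1)$:
$$\Big\|\sum_k\varepsilon_{i(k)}\big(\Psi(t^k;Z)-\Psi(t^{k-1};Z)\big)\Big\|_{L^p}\le\beta_p(V)\,\|f(Z)\|_{L^p}.$$

As $N\to\infty$ and then $\tau\to1$, the sum converges pointwise to $\sum_i\varepsilon_ia_i^u(Z)$. By Fatou's lemma, the limit obeys the same bound. Take $p$-th powers, average over $u$, and apply Jensen's inequality to (4). This gives $\|\sum_i\varepsilon_i\mathrm{Arc}_iF\|_p\le\beta_p(V)\|F\|_p$. Now apply this to $F-G$. ∎

## B. Proof of Theorem 2

We begin with two observations.

First, every product of probability measures on $\mathbb R$ is a coordinatewise image of the uniform measure on $[0,1]^n$, and pulling back commutes with $\mathrm{Sh}$. So $\mathrm{Sh}_\varepsilon$ has norm at most $s_p(n,V)$ on every such product.

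Second, conditional expectations onto dyadic grids are contractions, commute with $\mathrm{Sh}$, and converge almost everywhere. So $s_p(n,V)$ is the supremum of the corresponding norms on the uniform finite spaces $\Omega=\{0,\dots,\ell-1\}^n$, $\ell\ge2$.

**Part (b).** Let $\mathrm{Sh}^u$ be the Shapley operator of the product measure $N(u,\sigma^2I)$. Put $A_iF(X)=\mathbb E[\mathrm{Sh}_i^UF(X)\mid X]$. This method is linear and satisfies Sensitivity(b). It is complete because $\mathbb E[F(X')\mid X,U]=\mathbb E[F(X)\mid U]$. The first observation and Jensen's inequality give $K_p(A)\le s_p(n,V)$, and part (a) gives equality.

**Part (a).** Suppose $K=K_p(A)<\infty$, and fix $\ell$. Let $\mathcal V$ be the finite-dimensional space of functions $\Omega\to V$, with the $L^p$ norm $|\cdot|_p$ of the uniform measure. All limits below are taken as $N\to\infty$.

*Step 1: networks that read digits.* Let $d_N(x)=(\lfloor Nx_i\rfloor\bmod\ell)_{i\le n}$, and let $\bar x$ be $x$ with each coordinate clipped to $[-N,N]$. For $f\in\mathcal V$, define
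$$\Phi_Nf(x)=\int_0^1f\big(d_N(\bar x+sN^{-2}\mathbf 1)\big)\,ds .$$
As $s$ varies, each digit changes at most once, at a time that is piecewise affine in $x_i$. The integral is affine in these times once their order is fixed, and it is continuous in $x$ by dominated convergence. So $\Phi_Nf$ is continuous and piecewise affine with finitely many pieces. Every such function is a ReLU network (Arora et al., 2018).

The map $\Phi_N$ is linear and does not increase the supremum norm. If $f$ ignores coordinate $i$, so does $\Phi_Nf$.

We have $\Phi_Nf(X)=f(d_N(X))$ for all $f$, unless some $|X_i|>N$ or some $NX_i$ has fractional part at least $1-1/N$. Since $X$ has a density, this exceptional event has probability $o(1)$.

For each $\omega\in\Omega$, the indicator of $d_N(x)=\omega$ is a fixed periodic function of $Nx$ with mean $\ell^{-n}$. By (D) and the Riemann–Lebesgue lemma for periodic functions,
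$$\Pr[d_N(X)=\omega\mid X']\to\ell^{-n}\quad\text{almost surely and in }L^1.\tag{5}$$

Define $R_NH(\omega)=\mathbb E[H(X)\mid d_N(X)=\omega]$. The facts above give, uniformly in $f$ and $H$,
$$\|\Phi_Nf\|_p\le(1+o(1))|f|_p,\qquad |R_NH|_p\le(1+o(1))\|H\|_p .$$

*Step 2: linearization.* The maps $B_if=R_NA_i\Phi_Nf$ from $\mathcal V$ to itself are Lipschitz. Each signed sum of them has Lipschitz constant at most $(1+o(1))K$. By Rademacher's theorem, they have a common point of differentiability. Let $L_i$ be their derivatives there. Then:

1. $\|\sum_i\varepsilon_iL_i\|\le(1+o(1))K$ for all signs.
2. $L_if=0$ whenever $f$ ignores coordinate $i$. Indeed, by Marginality, $B_i$ is constant in the direction $f$.
3. $\sum_iL_if=f-\mathbb E\,\Phi_Nf(X')+o(1)|f|_p$.

To verify the third property, note that Completeness makes $\sum_iB_i$ the linear map
$$f\mapsto\mathbb E\big[\Phi_Nf(X)-\Phi_Nf(X')\ \big|\ d_N(X)=\cdot\,\big].$$
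The first term is $f+o(1)|f|_p$. By (5), the second is the constant $\mathbb E\,\Phi_Nf(X')$, up to $o(1)|f|_p$.

*Step 3: averaging.* Let $\mathcal G$ be the finite group generated by permutations of the coordinates of $\Omega$ and by relabelings of the values within each coordinate. It acts on $\mathcal V$ by isometries. Write $g(i)$ for the coordinate to which $g$ sends $i$, and put
$$\bar L_i=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}g^{-1}L_{g(i)}\,g .$$
These operators satisfy properties 1 and 2. They satisfy property 3 with a different constant term. Moreover, $g^{-1}\bar L_{g(i)}g=\bar L_i$ for all $g\in\mathcal G$.

Let $H_T$ be the space of real functions with $f=f_T$. As a representation of the relabeling group $(S_\ell)^n$, it is the tensor product of the standard representation in each coordinate of $T$ and the trivial one elsewhere. These representations are absolutely irreducible and pairwise inequivalent. By Schur's lemma, $\bar L_i$ acts on $H_T\otimes V$ as $I\otimes M_{i,T}$, for some linear map $M_{i,T}$ of $V$.

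Property 2 gives $M_{i,T}=0$ for $i\notin T$. Transposing two coordinates $i,j\in T$ gives $M_{i,T}=M_{j,T}$. For $T\neq\emptyset$, projecting property 3 onto $H_T\otimes V$ gives $\sum_iM_{i,T}=I+o(1)$. Hence $M_{i,T}\to I/|T|$ for $i\in T$, which means that
$$\bar L_i\to\mathrm{Sh}_i.\tag{6}$$
By property 1, every $\mathrm{Sh}_\varepsilon$ has norm at most $K$ on $\mathcal V$. Taking the supremum over $\ell$ completes the proof. ∎

## C. Proof of Theorem 3

### C.1 The limit

Monotonicity follows by considering functions that ignore the last coordinate.

Reveal the coordinates in some order, and consider the martingale of conditional expectations of $f$. Its increment at coordinate $i$ is the sum of those $f_T$ for which $i$ comes last in $T$. Averaging over all orders gives $\mathrm{Sh}_if$. So (3) and the triangle inequality give $s_p(n,V)\le\beta_p(V)$.

Conversely, take $f(y_1,\dots,y_m)$ as in (F2), and signs $\varepsilon_1,\dots,\varepsilon_m$. Realize $y_j$ as the product of a block of $B^j$ independent uniform signs, using disjoint blocks. Give every coordinate in block $j$ the sign $\varepsilon_j$. For nonempty $J\subseteq[m]$, the operator $\mathrm{Sh}_\varepsilon$ multiplies $\prod_{j\in J}y_j$ by
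$$\frac{\sum_{j\in J}\varepsilon_jB^j}{\sum_{j\in J}B^j},$$
which tends to $\varepsilon_{\max J}$ as $B\to\infty$. Thus $\mathrm{Sh}_\varepsilon f$ tends to $\sum_k\varepsilon_k(M_k-M_{k-1})$. By (F2), $\sup_ns_p(n,V)\ge\beta_p(V)$. This proves (a).

### C.2 The upper bound in (b)

We work on a finite uniform product space. Since $\mathrm{Sh}_\varepsilon$ is self-adjoint, conjugate exponents give the same norm. So here and in C.3 we assume $p\ge2$, and let $q$ be the conjugate exponent.

Let $P_t=\prod_i(E_i+e^{-t}D_i)$. This operator keeps each coordinate with probability $\rho=e^{-t}$ and redraws it otherwise. Since $P_tf_T=e^{-t|T|}f_T$,
$$\mathrm{Sh}_\varepsilon=\int_0^\infty\sum_i\varepsilon_iD_iP_t\,dt.\tag{7}$$

**Small times.** We differentiate the kernel, as in Ivanisvili et al. (2020). Let $b_i$ be independent Bernoulli variables with mean $\rho$. Then
$$\sum_i\varepsilon_iD_iP_t=\mathbb E_b\Big[\frac{\sum_i\varepsilon_i(b_i-\rho)}{1-\rho}\prod_{j:\,b_j=0}E_j\Big].$$
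Each product is a contraction. By Cauchy–Schwarz, the norm is therefore at most $\sqrt{n/(e^t-1)}$. Integrating gives $s_p(n)\le\pi\sqrt n$, which settles the case $p>n$.

Now let $2\le p\le n$, and put $\tau=p/n$. The part of (7) with $t\le2\tau$ has norm at most $2\sqrt{2n\tau}=2\sqrt{2p}$.

**Large times.** Let $x^i$ denote $x$ with coordinate $i$ redrawn. Put $\Delta_if=f(x)-f(x^i)$ and $\Gamma f(x)=\sum_i\mathbb E[(\Delta_if)^2\mid x]$. We claim that
$$\Gamma(P_tf)\le\frac{P_t(f^2)}{e^t-1}.\tag{8}$$

Fix $x$, and let $Y$ be the random point over which $P_t$ averages. Put $h_i(y)=\mathbb E[f(Y)\mid Y_i=y]$. Replacing $x_i$ by $y$ changes $P_tf(x)$ by $\rho\,(h_i(y)-h_i(x_i))$. Writing the variance as half the mean squared difference of two independent copies gives, for uniform $y$,
$$\operatorname{Var}h_i(Y_i)\ge\rho(1-\rho)\,\mathbb E_y\big(h_i(y)-h_i(x_i)\big)^2 .$$
The coordinates of $Y$ are independent, so $\sum_i\operatorname{Var}h_i(Y_i)\le\mathbb Ef(Y)^2$. This proves (8).

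We now use a weighted Cauchy–Schwarz argument in the style of Stein (1970). Take $|f|_p\le1$, and $g>0$ with $|g|_q\le1$. Write $f_t=P_tf$, $g_t=P_tg$ and $v_i=\max(g_t(x),g_t(x^i))$. The part of (7) beyond $2\tau$, applied to $f$ and paired with $g$, equals
$$2\int_\tau^\infty\sum_i\varepsilon_i\langle D_if_t,D_ig_t\rangle\,dt=\int_\tau^\infty\sum_i\varepsilon_i\,\mathbb E[\Delta_if_t\,\Delta_ig_t]\,dt .$$
Its absolute value is at most $\sqrt{I_1I_2}$, where
$$I_1=\int_\tau^\infty\sum_i\mathbb E\big[(\Delta_if_t)^2v_i^{2-q}\big]dt,\qquad I_2=\int_0^\infty\sum_i\mathbb E\big[(\Delta_ig_t)^2v_i^{q-2}\big]dt .$$

The pair $(x,x^i)$ is exchangeable, so the integrand of $I_1$ is at most $2\,\mathbb E[g_t^{2-q}\,\Gamma f_t]$. Since $\frac{2-q}q+\frac2p=1$, Hölder's inequality and (8) bound this by $2/(e^t-1)$. As $\tau\le1$,
$$I_1\le-2\log(1-e^{-\tau})\le2\log(e/\tau).$$

For $I_2$, the mean value theorem gives
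$$-\frac{d}{dt}\mathbb Eg_t^q=\frac q2\sum_i\mathbb E\big[\Delta_ig_t\,\Delta_i(g_t^{q-1})\big]\ge\frac{q(q-1)}2\sum_i\mathbb E\big[(\Delta_ig_t)^2v_i^{q-2}\big].$$
Hence $I_2\le\frac2{q(q-1)}\le2p$.

The resulting estimate extends to $g\ge0$ by continuity, and to signed $g$ at the cost of a factor $2$. Altogether,
$$s_p(n)\le2\sqrt{2p}+4\sqrt{p\log(en/p)}.$$
Part (a) also gives $s_p(n)\le p-1$. This proves the upper bound.

### C.3 The lower bound in (b)

**Lemma 1.** *Let $k,m\ge1$ and $n\ge2k\cdot18^{m-1}$. There are signs $\varepsilon$ and a set $\mathcal E\subseteq\{-1,1\}^n$ of probability $4^{-km}$ such that $g=4^{km}\mathbf 1_{\mathcal E}$ satisfies $|\mathrm{Sh}_\varepsilon g|_1\ge c\,m\sqrt k$, with $c>0$ absolute.*

*Proof.* For each level $j=0,\dots,m-1$, take $2k$ blocks of $w_j=17^j$ coordinates, with all blocks disjoint. They fit because $\sum_jw_j\le18^{m-1}$. Let $y_{j,a}$ be the product of the coordinates in block $a$ of level $j$. Give these coordinates the sign $\eta_a$, equal to $1$ for $a\le k$ and to $-1$ otherwise. Unused coordinates get arbitrary signs. Put $g=\prod_{j,a}(1+y_{j,a})$.

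Under the probability measure with density $P_tg$, the $y_{j,a}$ are independent with means $\mu_j=e^{-tw_j}$. Write $\mathbb E_t$ for its expectation, and put $S_j=\sum_a\eta_ay_{j,a}$. For $y=\pm1$, we have $\frac{\mu y}{1+\mu y}=\frac{\mu(y-\mu)}{1-\mu^2}$. Since $\sum_a\eta_a=0$, formula (7) becomes
$$\mathrm{Sh}_\varepsilon g=\int_0^\infty\sum_j\frac{w_j\mu_j}{1-\mu_j^2}\,S_j\,P_tg\ dt .$$

Call a level *scrambled* if at least $k/4$ of its variables $y_{j,a}$ equal $-1$. Let $J$ be the lowest scrambled level, and put $f=\operatorname{sign}(S_J)$. If no level is scrambled, put $f=0$.

Swapping the two halves of level $j$ preserves the law of the variables under $\mathbb E_t$. It negates $S_j$ and leaves $J$ and all other sums unchanged. Therefore $\mathbb E_t[fS_j]=\mathbb E_t[|S_j|\mathbf 1_{J=j}]$, and
$$|\mathrm{Sh}_\varepsilon g|_1\ge\langle\mathrm{Sh}_\varepsilon g,f\rangle=\sum_j\int_0^\infty\frac{w_j\mu_j}{1-\mu_j^2}\,\mathbb E_t\big[|S_j|\mathbf 1_{J=j}\big]\,dt.\tag{9}$$

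The integrands are nonnegative, so we may restrict the $j$-th integral to $1\le tw_j\le2$. By Markov's inequality, level $l$ is scrambled with probability at most $4tw_l$. The sum of these bounds over $l<j$ is at most $1/2$. By independence of the levels,
$$\mathbb E_t\big[|S_j|\mathbf 1_{J=j}\big]\ge\tfrac12\,\mathbb E_t\big[|S_j|\,\mathbf 1_{j\text{ scrambled}}\big].$$

We show that the last expectation is at least $c_0\sqrt k$, uniformly for $\mu_j\in[e^{-2},e^{-1}]$.

The sum $S_j$ is centered, with $k\le\mathbb E_tS_j^2\le2k$ and $\mathbb E_tS_j^4=O(k^2)$. Hölder's inequality gives $\mathbb E_t|S_j|=\Omega(\sqrt k)$. The expected number of negative variables at level $j$ is $k(1-\mu_j)>k/2$, so by Chebyshev's inequality the level is unscrambled with probability $O(1/k)$. By Cauchy–Schwarz, that event contributes $O(1)$ to $\mathbb E_t|S_j|$. This proves the claim for large $k$.

For each of the finitely many remaining $k$, the expectation is continuous in $\mu_j$. It is positive because of the outcome $y_{j,a}=\eta_a$. Compactness finishes the claim.

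Finally, the weight in (9) is at least $e^{-2}w_j$ on an interval of length $1/w_j$. Each of the $m$ levels thus contributes at least $c_0e^{-2}\sqrt k/2$. ∎

To finish the proof of Theorem 3, choose
$$m=\min\big\{\lfloor r/2\rfloor,\ 1+\lfloor\log_{18}(n/r)\rfloor\big\},\qquad k=\lfloor r/(2m)\rfloor .$$
Then $k,m\ge1$ and $2k\cdot18^{m-1}\le n$. Since $2km\le r\le p$, we have $|g|_q=4^{km/p}\le2$. Since $k\ge r/(4m)$, Lemma 1 gives
$$s_p(n)=s_q(n)\ge\frac{|\mathrm{Sh}_\varepsilon g|_1}{|g|_q}\ge\frac c4\sqrt{mr}.$$
Here $m$ is at least an absolute constant times $\min\{r,\log(en/r)\}$, which proves (b). ∎

## D. Attribution Counter-Examples

**Proof of Proposition 1.** Translate so that $x'=0$. Choose $z$ in the support of $X$ with $z_1z_2\ne0$. Let $\phi\ge0$ be a smooth bump with $\phi(z)>0$, supported in a closed ball that avoids $\{x_1x_2=0\}$. Put
$$F_k(x)=\phi(x)\sin(kx_1/x_2),\qquad G_k(x)=\phi(x)\cos(kx_1/x_2).$$
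These networks are bounded uniformly in $k$. Near $z$,
$$\mathrm{IG}_1F_k(x)=k\,\frac{x_1}{x_2}\cos(kx_1/x_2)\int_0^1\frac{\phi(tx)}t\,dt+O(1).$$
The same formula holds for $G_k$, with $-\sin$ in place of $\cos$. So $|\mathrm{IG}_1F_k|+|\mathrm{IG}_1G_k|\ge ck-O(1)$ on a neighborhood of $z$, which has positive probability. Comparing with the zero network gives $K_p=\infty$. ∎

**Proof of Theorem 4.** Put $s(t)=a(t)^2+b(t)^2$. If $s\equiv1$, the path is a reparametrization of the arc with $U=0$.

Otherwise, there are $\eta>0$ and an interval $I$ of positive length on which $|s-1|\ge3\eta$. Write $x=(x_1,y)$ and $X=(X_1,Y)$. Let $h(y)\in[0,1]$ be a Lipschitz function that equals $0$ when $|y|^2/(n-1)$ is within $\eta$ of $1$, and equals $1$ when it is at least $2\eta$ away.

The chi-square tail bound gives $\|h(Y)\|_{L^p}\le2e^{-c_1n/p}$ for some $c_1>0$. For large $n$, Chebyshev's inequality gives $\mathbb Eh(\sqrt{s(t)}\,Y)\ge1/2$ for all $t\in I$.

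Let $F_R(x)=\phi_R(x_1)h(y)$, where $\phi_R$ clips its argument to $[-R,R]$. By independence of the coordinates and dominated convergence,
$$\lim_{R\to\infty}\mathbb E\big[\operatorname{sign}(X_1)\,A_1F_R(X)\big]=\mathbb E|X_1|\int_0^1a'(t)\,\mathbb Eh\big(\sqrt{s(t)}\,Y\big)\,dt\ge\frac{\mathbb E|X_1|}2\int_Ia'(t)\,dt .$$
The right side is positive and does not depend on $n$. The left side is at most $K_p\|X_1\|_{L^p}\|h(Y)\|_{L^p}$. Hence $K_p$ grows exponentially in $n$. ∎

## E. Proofs of Proposition 3 and Corollary 1

**Proof of Proposition 3.** We first bound $Q$ on $L^2$. This contraction is familiar from the proximal sampler (Chen et al., 2022).

Let $F$ be bounded with mean zero, and put $h(u)=\mathbb EF(u+\sigma Z)$. Then $\langle F,QF\rangle=\mathbb Eh(U)^2$. Also $\nabla h(u)=\sigma^{-1}\mathbb E[ZF(u+\sigma Z)]$, so Bessel's inequality gives $|\nabla h(u)|^2\le\sigma^{-2}\operatorname{Var}F(u+\sigma Z)$. Therefore
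$$\mathbb Eh(U)^2\le\frac{C_U}{\sigma^2}\big(\|F\|_2^2-\mathbb Eh(U)^2\big).$$
The operator $Q$ is self-adjoint and positive semidefinite. Its norm on mean-zero functions is thus at most $\lambda=C_U/(C_U+\sigma^2)$.

The operator $Q^k-\mathbb E$ has norm at most $\lambda^k$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^p$ is at most $2\lambda^{2k/p^*}$. These bounds sum to at most $p^*/(1-\lambda)=p^*(1+C_U/\sigma^2)$.

Each $\mathrm{Arc}_iF$ has mean zero, because $\gamma'(\theta)$ is centered and independent of $\gamma(\theta)$. So the series defining $A_iF$ converges in $L^p$, and Theorem 1 gives the stated constant. Linearity and Sensitivity(b) are inherited from $\mathrm{Arc}$. The attributions sum to $\sum_kQ^k(I-Q)F=F-\mathbb EF(X)$. ∎

**Proof of Corollary 1.** For (a), choose $p\le2$ with $1/p=1-1/\log(1/\delta)$. Then $p^*=\log(1/\delta)$ and $\|F-G\|_p\le\delta^{1/p}=e\delta$. Apply Theorem 1 and $\|\cdot\|_1\le\|\cdot\|_p$.

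For (b), choose $m$ with $4^{-m}<\delta\le4^{1-m}$. Then $2\cdot18^{m-1}\le\delta^{-3}\le n$. Lemma 1 with $k=1$ gives a set $\mathcal E$ of probability $4^{-m}$ with $|\mathrm{Sh}_\varepsilon\mathbf 1_{\mathcal E}|_1\ge c\,m4^{-m}$.

Run the construction of Appendix B with $\ell=2$ and $p=1$. The method is linear, so $L_i=B_i$, and (6) holds without any bound on $K$. By (6) and the triangle inequality, for large $N$ there are $g\in\mathcal G$ and signs $\varepsilon'$ such that the network $F=\Phi_N(g\mathbf 1_{\mathcal E})$ satisfies
$$\Big\|\sum_i\varepsilon_i'A_iF\Big\|_1\ge\frac c2\,m4^{-m}\ge c'\,\delta\log(1/\delta).$$
This network takes values in $[0,1]$ and is nonzero with probability $4^{-m}+o(1)$, which is less than $\delta$ for large $N$. Take $G=0$. ∎
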